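# Visible Descent Between the Faces of Two Convex Polyhedra: A Quadratic Lower Bound for Every Pivot Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm QLDPA of Llanas, Fernández de Sevilla and Feliu computes the distance between two convex polyhedra in $R^3$ by moving between neighbouring pairs of reciprocally visible faces. For every $N_1\ge 6$ and every even $N_2\ge 6$ we construct polyhedra with $N_1$ and $N_2$ faces whose reciprocally visible pairs form a single path. One end of it lies $(N_1-2)(N_2-6)/2$ steps from the solution, so no rule for choosing among such pairs improves on the worst-case order of exhaustive search. For any prescribed $K$, a stretched copy of the example keeps this bound, up to lower-order terms, when as many as $K$ consecutive alternating projections may be inserted anywhere. With its published scanning order, QLDPA can visit asymptotically all pairs of faces. Without the visibility test, every descent can still need $\Omega(N_1N_2)$ steps from an initial pair that is not reciprocally visible.

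**Key words:** Distance between convex polyhedra, Local descent, Lower bounds, Pivot rules, Reciprocal visibility

## 1. Introduction

Simulation and motion planning programs repeatedly ask for the distance between two solids. A common way of answering is to walk over their boundaries until a local test certifies the minimum. We study how long such a walk can be forced to be.

Let $\mathcal P$ and $\mathcal Q$ be disjoint, bounded convex polyhedra in $R^3$, with $N_1$ and $N_2$ two-dimensional faces. A *pair* $(A,B)$ consists of a face of $\mathcal P$ and a face of $\mathcal Q$. We have

$$d(\mathcal P,\mathcal Q)=\min_{(A,B)}d(A,B),\tag{1}$$

and a pair attaining the minimum is *optimal*. Two pairs are *neighbours* if one is obtained from the other by replacing one face with a different face that intersects it. A *walk* is a sequence of pairs in which consecutive terms are neighbours. It is a *descent* if the distance decreases strictly at each step.

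Earlier work falls into three groups.

### 1.1. GLOBAL METHODS

Red (1983) evaluates all $N_1N_2$ terms of (1). Dobkin and Kirkpatrick (1985) obtain the distance in time $O(N_1+N_2)$ from a hierarchical description of the polyhedra. After preprocessing, the distance can be found in polylogarithmic time (Dobkin and Kirkpatrick, 1990), and intersection can be decided in logarithmic time (Barba and Langerman, 2015).

### 1.2. METHODS THAT WALK ON THE BOUNDARY

Lin and Canny (1991) and Mirtich (1998) walk over vertices, edges and faces, guided by Voronoi regions. Guibas et al. (1999) combine such a walk with a hierarchy.

The work closest to ours is Llanas et al. (2003), which uses faces only. A face is *visible* from a point if the point lies on its plane or on the outer side of it. A pair $(A,B)$ is *reciprocally visible* (RV) if it has nearest points $\mathbf a\in A$ and $\mathbf b\in B$ with $A$ visible from $\mathbf b$ and $B$ visible from $\mathbf a$. We call a walk *visible* if all its pairs are RV.

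Those authors prove that an RV pair with no closer neighbour is optimal. On this criterion they base the quasilocal descent-projection algorithm (QLDPA), which has two phases. We write $\pi_{\mathcal P}$ and $\pi_{\mathcal Q}$ for the nearest point projections.

- *Descent.* At an RV pair $(A,B)$, the algorithm scans the neighbours that change $A$ and then those that change $B$. It moves to the first one that is closer and RV, and it stops if none is closer. If there are closer neighbours but none is RV, it enters the projection phase.
- *Projection.* This phase holds a point $\mathbf a\in\mathcal P$, and stops if $|\pi_{\mathcal P}\pi_{\mathcal Q}(\mathbf a)-\mathbf a|$ is below a tolerance. Otherwise it resumes the descent if the faces selected at $\mathbf a$ and $\pi_{\mathcal Q}(\mathbf a)$ are RV. If they are not, it replaces $\mathbf a$ with $t\mathbf a+(1-t)\pi_{\mathcal P}\pi_{\mathcal Q}(\mathbf a)$, as in Llanas et al. (2000), and repeats.

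If the initial pair $(A,B)$ is not RV, the projection phase starts from the point of $A$ nearest to $B$. The authors prove convergence and observe a very slow growth of the running time. They also list the cost as $O(1)$ when the algorithm is restarted from the previous solution after a small motion, although they do not study that case.

### 1.3. LOWER BOUNDS FOR RELATED METHODS

Forcing a method to cross the same structure back and forth is the idea of Klee and Minty (1972), developed by Amenta and Ziegler (1999). De Loera et al. (2020) give an exponential example for Wolfe's nearest point method. Black (2026) defeats all simplex pivot rules on certain lattice polytopes by leaving only one monotone path available. These last two results use growing dimension and do not concern (1). The serpentine shape of our path is a known way of placing a long induced path in a product of graphs (see Santos, 2013).

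We know of no published superlinear lower bound for walks over pairs of faces in $R^3$. A descent has fewer than $N_1N_2$ steps, and we show that this order cannot be lowered in four settings.

1. Every visible walk from a certain RV pair to an optimal pair can need $(N_1-2)(N_2-6)/2$ steps (Theorem 1). This covers randomized rules, rules with full knowledge of the polyhedra, and rules that accept increases of the distance.
2. With its published scanning order, QLDPA can visit $(N_1-3)(N_2-5)$ pairs (Theorem 2).
3. For every $K$ there are examples on which the first bound persists, up to lower-order terms, when as many as $K$ consecutive projections may be inserted anywhere and only an approximation within a factor of 2 is required (Theorem 3). This includes the initial pair recommended for QLDPA, and a restart after an arbitrarily small rotation (Corollary 1).
4. Without the visibility test, every descent to an optimal pair can need $\Omega(N_1N_2)$ steps, even though none gets stuck (Theorem 4). Here the initial pair is not RV.

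Section 2 contains the main construction, and Section 3 treats QLDPA. Section 4 removes the visibility test, and Section 5 discusses the scope of the results.

## 2. Two polyhedra whose reciprocally visible pairs form a path

We use coordinates $(x,y,z)$, call $z$ the *height*, and put $u_k=(-1)^kx$.

The polyhedron $\mathcal P$ will be a long prism with an almost flat top divided into strips. The underside of $\mathcal Q$ will be a ramp descending towards it. Every second face of the ramp acts as a gate: it is RV with only one strip, and that strip is alternately the rightmost and the leftmost.

### 2.1. THE PRISM

Fix an integer $n\ge3$ and numbers $Y,Z\ge1$, and put $\epsilon=1/(4Z)$. Let $x_0=-1$ and $x_n=1$, and let $x_1<\dots<x_{n-1}$ be equally spaced from $-1/4$ to $1/4$. Define

$$\mathcal P=\operatorname{conv}\{(x_i,\pm Y,-\epsilon x_i^2):0\le i\le n\}.$$

This prism has $n+3$ faces: a bottom in the plane $z=-\epsilon$, two ends, and $n$ upper faces called *strips*. Let $A_i^k$ be the strip on which $x_{i-1}\le u_k\le x_i$. The superscript only fixes the direction of numbering, and $A_1^{k+1}=A_n^k$.

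The plane of a strip has height at most $5\epsilon$ over $|x|\le2$. This gives the following fact.

**(V)** From a point with $|x|\le 2$, $|y|<Y$ and $z\ge2$, the visible faces of $\mathcal P$ are exactly the strips.

LEMMA 1. *Let $C$ be a polytope, of any dimension, whose vertices lie in the planes $x=\pm2$. Let $\mathbf b$ be a vertex with $u_k(\mathbf b)=2$, $|y(\mathbf b)|<Y$ and $0<z(\mathbf b)\le Z$. Suppose that every other vertex $\mathbf c$ is higher than $\mathbf b$, and that*

$$z(\mathbf b)\,\bigl(z(\mathbf c)-z(\mathbf b)\bigr)>12\qquad\text{whenever }u_k(\mathbf c)=-2.\tag{2}$$

*Let $\mathbf a_i$ be the point with $u_k=x_i$, $y=y(\mathbf b)$ and $z=-\epsilon x_i^2$. Then $\mathbf a_i,\mathbf b$ are the only nearest points of $A_i^k$ and $C$, and their distance decreases strictly with $i$. Moreover, $\mathbf a_n,\mathbf b$ are the only nearest points of $\mathcal P$ and $C$.*

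*Proof.* For $0\le j<i$,

$$(\mathbf b-\mathbf a_i)\cdot(\mathbf a_j-\mathbf a_i)=-(x_i-x_j)\bigl[2-x_i-\epsilon(x_i+x_j)(z(\mathbf b)+\epsilon x_i^2)\bigr]<0,$$

because the bracket is at least $1-2\epsilon(Z+\epsilon)>0$. In particular $|\mathbf b-\mathbf a_j|>|\mathbf b-\mathbf a_i|$. The vector $\mathbf b-\mathbf a_i$ is orthogonal to the $y$ axis. Hence $(\mathbf b-\mathbf a_i)\cdot(\mathbf p-\mathbf a_i)\le0$ for all $\mathbf p\in A_i^k$, and for all $\mathbf p\in\mathcal P$ if $i=n$.

For a vertex $\mathbf c\ne\mathbf b$ of $C$,

$$(\mathbf b-\mathbf a_i)\cdot(\mathbf c-\mathbf b)=(2-x_i)(u_k(\mathbf c)-2)+(z(\mathbf b)+\epsilon x_i^2)(z(\mathbf c)-z(\mathbf b)).$$

The first term is zero if $u_k(\mathbf c)=2$ and at least $-12$ otherwise, so the sum is positive. Thus the slab between the planes through $\mathbf a_i$ and $\mathbf b$ orthogonal to $\mathbf b-\mathbf a_i$ separates the two sets, and $C$ touches it only at $\mathbf b$. □

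### 2.2. THE RAMP

Fix an integer $m\ge0$ and a stretching factor $L\ge1$. Put

$$v_k=y/L-18k,\qquad \sigma_k=12^{m+1-k},\qquad Z=14\sigma_0,\qquad Y=18(m+1)L.$$

We write $[u,v,\zeta]_k$ for the point with $u_k=u$, $v_k=v$ and $z=\sigma_k\zeta$. Consider the affine functions

$$f_k=\sigma_k(21+3u_k-2v_k),\qquad g_k=\sigma_k(16+u_k-v_k).$$

Since $u_{k+1}=-u_k$ and $v_{k+1}=v_k-18$, they satisfy

$$f_k-g_k=\sigma_k(5+2u_k-v_k),\qquad g_k-f_{k+1}=\tfrac5{12}\sigma_k(27+3u_k-2v_k).\tag{3}$$

In the band $|x|\le2$ of the $(x,y)$ plane, these differences vanish on the segments

$$\alpha_k:\ v_k=5+2u_k,\qquad\qquad \beta_k:\ v_k=(27+3u_k)/2.$$

On $\alpha_k$, $\beta_k$ and $\alpha_{k+1}$, the coordinate $v_k$ ranges over $[1,9]$, $[21/2,33/2]$ and $[19,27]$ respectively. So $\alpha_0,\beta_0,\dots,\alpha_m,\beta_m$ are disjoint and cross the band in this order. Let $D$ be the trapezoid between $\alpha_0$ and $\beta_m$, and define

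$$h=\max(g_0,f_1,g_1,\dots,f_m,g_m),\qquad \mathcal Q=\{(x,y,z):(x,y)\in D,\ h(x,y)\le z\le Z\}.$$

Each difference in (3) is positive before its segment and negative after it. Therefore $h=g_k$ between $\alpha_k$ and $\beta_k$, and $h=f_k$ between $\beta_{k-1}$ and $\alpha_k$. Call the corresponding lower faces $G_k$ and $F_k$. Their vertices are as follows.

| Edge over | Endpoint with $u_k=-2$ | Endpoint with $u_k=2$ |
|---|---|---|
| $\beta_{k-1}$ | $[-2,\,-3/2,\,18]_k$ | $[2,\,-15/2,\,42]_k$ |
| $\alpha_k$ | $[-2,\,1,\,13]_k$ | $[2,\,9,\,9]_k$ |
| $\beta_k$ | $[-2,\,21/2,\,7/2]_k$ | $[2,\,33/2,\,3/2]_k$ |

In particular $18\le h\le13\sigma_0$ on $D$, so $\mathcal Q$ is disjoint from $\mathcal P$. Besides its $2m+1$ lower faces, $\mathcal Q$ has a vertical face $S$ over $\alpha_0$, a vertical face $E$ over $\beta_m$, two *sides* in the planes $x=\pm2$, and a top. Thus

$$N_1=n+3,\qquad N_2=2m+6.$$

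For integer $L$, all the vertices have rational coordinates of $O(m+\log n+\log L)$ bits.

THEOREM 1. *The RV pairs of $\mathcal P$ and $\mathcal Q$ are exactly the terms of the list*

$$\begin{aligned}&(A_n^0,G_0),\\ &(A_1^k,F_k),\ (A_2^k,F_k),\ \dots,\ (A_n^k,F_k),\ (A_n^k,G_k)\qquad(k=1,\dots,m),\\ &(A_n^m,E),\ (A_{n-1}^m,E),\ \dots,\ (A_1^m,E).\end{aligned}\tag{4}$$

*Two of them are neighbours if and only if they are consecutive. The distance decreases strictly as far as $(A_n^m,G_m)$. This pair and the next are optimal, and after them the distance increases strictly. Hence every visible walk from $(A_n^0,G_0)$ to an optimal pair has at least*

$$m(n+1)=\tfrac12(N_1-2)(N_2-6)$$

*steps.*

*Proof.* The sides and the top of $\mathcal Q$ are invisible from every point of $\mathcal P$. By (V), it remains to consider a strip together with one of the faces $F_k,G_k,S,E$, and only the visibility of the latter is in question.

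The lowest vertex of $F_k$ is $[2,9,9]_k$, and that of $S$ is $[2,9,9]_0$. The lowest vertex of $G_k$ is $[2,33/2,3/2]_k$, and that of $E$ is $[2,33/2,3/2]_m$. In each case the left side of (2) is at least $3\sigma_k^2>12$. By Lemma 1, the point $\mathbf a$ of $A_i^k$ nearest to the face has $u_k=x_i\ge-1/4$, and it has the same $v_k$ as the lowest vertex. A lower face is visible from $\mathbf a$ exactly when its affine function at $\mathbf a$ is at least $z(\mathbf a)$, which lies in $[-\epsilon,0]$.

- For $F_k$ we find $f_k(\mathbf a)=3\sigma_k(x_i+1)>0$. The face is visible for all $i$.
- For $G_k$ we find $g_k(\mathbf a)=\sigma_k(x_i-1/2)$. This is positive if $i=n$, and at most $-\sigma_k/4<-\epsilon$ otherwise. The face is visible only for $i=n$.
- The face $S$ is visible where $v_0\le5+2u_0$. Since $9>5+2x_i$, it is never visible from $\mathbf a$.
- The face $E$ is visible where $v_m\ge(27+3u_m)/2$. Since $33>27+3x_i$, it is always visible from $\mathbf a$.

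This gives the list (4). Two distinct strips intersect exactly when they are consecutive, and the same holds for $G_0,F_1,G_1,\dots,F_m,G_m,E$. Together with $A_n^k=A_1^{k+1}$, this proves the statement about neighbours.

When the second face is fixed, Lemma 1 gives the asserted comparisons of distances. The other comparisons are

$$d(A_n^k,G_k)^2=1+(\tfrac32\sigma_k+\epsilon)^2<1+(9\sigma_k+\epsilon)^2=d(A_n^k,F_k)^2,$$

$$d(A_1^{k+1},F_{k+1})\le3+\tfrac34\sigma_k+\epsilon<\tfrac32\sigma_k<d(A_n^k,G_k).$$

Finally, Lemma 1 applies to $C=\mathcal Q$ with $\mathbf b=[2,33/2,3/2]_m$. It shows that $(A_n^m,G_m)$ and $(A_n^m,E)$ are optimal, with

$$d(\mathcal P,\mathcal Q)=\sqrt{1+(18+\epsilon)^2}<19.\tag{5}$$

□

Every nonoptimal RV pair in this example has a closer RV neighbour. Started at $(A_n^0,G_0)$, QLDPA therefore never enters its projection phase. It makes exactly $m(n+1)$ moves, in whatever order it scans the neighbours.

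## 3. Lower bounds for the quasilocal descent-projection algorithm

### 3.1. THE PUBLISHED SCANNING ORDER

QLDPA tries to change the face of $\mathcal P$ first. For this order a simpler ramp raises the constant $1/2$ to 1.

THEOREM 2. *For all $N_1,N_2\ge6$ there are disjoint convex polyhedra with $N_1$ and $N_2$ faces, and an RV pair, from which the descent phase of QLDPA visits at least $(N_1-3)(N_2-5)$ pairs. The order within each of its two scans is immaterial.*

*Proof.* Put $n=N_1-3$, $m=N_2-5$, $\tau_k=2^{m-k}$ and $w_k=y-14k$. Take the prism of Section 2.1 with $Z=20\tau_0$ and $Y=14(m+1)$. The functions $h_k=\tau_k(14+u_k-w_k)$ satisfy

$$h_k-h_{k+1}=\tfrac12\tau_k(3u_k-w_k),$$

and the segments $\gamma_k:\ w_k=3u_k$ cross the band $|x|\le2$ disjointly and in order. Let the second polyhedron be given by $\max(h_1,\dots,h_m)\le z\le Z$ over the trapezoid between $\gamma_0$ and $\gamma_m$. It has $m+5$ faces. Let $B_k$ be its lower face between $\gamma_{k-1}$ and $\gamma_k$.

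The lowest vertex of $B_k$ has $(u_k,w_k,z)=(2,6,10\tau_k)$, and the other three have heights $18\tau_k$, $20\tau_k$ and $36\tau_k$. So Lemma 1 applies. At the nearest point of $A_i^k$ we have $h_k=\tau_k(8+x_i)>0$. Thus all the pairs $(A_i^k,B_k)$ are RV.

By (V) and Lemma 1, the first scan moves from $(A_i^k,B_k)$ to $(A_{i+1}^k,B_k)$ if $i<n$, and makes no move if $i=n$. In the latter case the distance lies between $10\tau_k$ and $11\tau_k$.

Consider the second scan at $(A_n^k,B_k)$ with $k<m$. The sides are invisible, and the face adjoining $B_k$ over $\gamma_{k-1}$ has height at least $20\tau_k$. The only remaining face is $B_{k+1}$, which is at distance at most $3+5\tau_k+\epsilon<10\tau_k$. So the algorithm moves to $(A_1^{k+1},B_{k+1})$. Started at $(A_1^1,B_1)$, it visits all $nm$ pairs $(A_i^k,B_k)$. □

QLDPA never begins two descent steps at the same pair (Llanas et al., 2003, proof of Theorem 2). Its worst-case number of descent steps is therefore $(1-o(1))N_1N_2$ as $N_1,N_2\to\infty$.

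### 3.2. INSERTING PROJECTIONS

We return to the polyhedra of Section 2. One might try to shorten the path (4) by projecting even when a descent step is available. To cover such strategies, let a *state* be either an RV pair $(A,B)$, with *value* $d(A,B)$, or a point $\mathbf a\in\mathcal P$, with value $d(\mathbf a,\mathcal Q)$. A *run* is a sequence of states joined by any of the following moves.

- **(M1)** From an RV pair to a neighbouring RV pair.
- **(M2)** From an RV pair $(A,B)$ to the point of $A$ nearest to $B$.
- **(M3)** From $\mathbf a$ to $t\mathbf a+(1-t)\pi_{\mathcal P}\pi_{\mathcal Q}(\mathbf a)$, where $t\in[0,1]$ may change at each use. We call this a *projection step*.
- **(M4)** From $\mathbf a$ to any RV pair $(A,B)$ with $\mathbf a\in A$ and $\pi_{\mathcal Q}(\mathbf a)\in B$.

A run *from* $(A,B)$ begins with that pair if it is RV, and otherwise with the point of $A$ nearest to $B$. By the observation after Theorem 1, every execution of QLDPA on these polyhedra is a run.

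A projection step can cross all the strips at once. The next two lemmas show that it does so in the wrong direction, away from the strip at which the next gate opens.

LEMMA 2. *Let $L\ge2Z$ and $\mathbf a\in\mathcal P$. Suppose that either $B=G_k$ and $1\le v_k(\mathbf a)\le19/2$, or $B=F_k$ and $-3/2\le v_k(\mathbf a)\le0$. Then $\pi_{\mathcal Q}(\mathbf a)$ lies in the relative interior of the edge of $B$ in the plane $u_k=-2$. The point $\mathbf a'=\pi_{\mathcal P}\pi_{\mathcal Q}(\mathbf a)$ satisfies*

$$u_k(\mathbf a')=-1,\qquad 0<v_k(\mathbf a')-v_k(\mathbf a)\le Z^2/L^2.$$

*Proof.* The plane of $B$ is $z=\text{const}+\mu u_k-\lambda v_k$, where $(\mu,\lambda)$ is $(\sigma_k,\sigma_k)$ in the first case and $(3\sigma_k,2\sigma_k)$ in the second. The edge extends over $1\le v_k\le21/2$ and $-3/2\le v_k\le1$ respectively.

Let $H_0$ be the height of the edge at $v_k(\mathbf a)$, minus $z(\mathbf a)$. Then $0<H_0\le Z$. The foot $\mathbf b$ of the perpendicular from $\mathbf a$ to the line of the edge satisfies

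$$0<v_k(\mathbf b)-v_k(\mathbf a)=\frac{\lambda H_0}{L^2+\lambda^2}\le\frac{Z^2}{L^2}\le\frac14 .$$

So $\mathbf b$ is in the relative interior of the edge.

Put $H=z(\mathbf b)-z(\mathbf a)\ge18$. Perpendicularity gives $y(\mathbf b)-y(\mathbf a)=\lambda H/L$. In the orthonormal coordinates $(u_k,y,z)$,

$$\mathbf a-\mathbf b=H\,(\mu,-\lambda/L,-1)+\bigl(\mu H-u_k(\mathbf a)-2\bigr)(-1,0,0).$$

This is a positive combination of outer normals of the two faces containing $\mathbf b$. Hence $\mathbf b=\pi_{\mathcal Q}(\mathbf a)$. Lemma 1 with $C=\{\mathbf b\}$ gives the statements about $\mathbf a'$. □

LEMMA 3. *Let $K\ge1$ and $L\ge2KZ$. Let $\mathbf a^0$ be the point of a strip nearest to a face $B$, and let $\mathbf a$ arise from $\mathbf a^0$ by at most $K$ projection steps.*

1. *Suppose that $B=F_j$, or that $B=S$ and $j=0$. Then $d(\mathbf a,\mathcal Q)\ge\frac72\sigma_j$. A move (M4) from $\mathbf a$ can lead only to $(A_n^j,G_j)$, and only if $u_j(\mathbf a^0)\ge x_{n-1}$.*
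2. *Suppose that $B=G_j$ with $j<m$. Then $d(\mathbf a,\mathcal Q)\ge13\sigma_{j+1}$. A move (M4) from $\mathbf a$ can lead only to a pair $(A,F_{j+1})$. If the original strip was $A_n^j$, then $A=A_1^{j+1}$.*

*Proof.* In the first case $v_j(\mathbf a^0)=9$. By Lemma 2 and induction, each projection step raises $v_j$ by an amount between 0 and $1/(4K^2)$, and does not raise $u_j$. So Lemma 2 remains applicable with the face $G_j$. The point $\pi_{\mathcal Q}(\mathbf a)$ has height at least $\frac72\sigma_j$ and belongs only to $G_j$ and a side. The only RV pair with one of these faces is $(A_n^j,G_j)$. Moving to it requires $x_{n-1}\le u_j(\mathbf a)\le u_j(\mathbf a^0)$.

In the second case $v_{j+1}(\mathbf a^0)=-3/2$. The same induction applies with $F_{j+1}$, whose relevant edge has height at least $13\sigma_{j+1}$. If the strip was $A_n^j$, then $u_{j+1}=-1$ at $\mathbf a^0$ and at all the later points. No strip other than $A_1^{j+1}$ contains such a point. □

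THEOREM 3. *Let $K\ge1$, $L\ge2KZ$ and $0\le k<l\le m$. Consider a run from a pair $(A,B)$, where $A$ is a strip and $B$ is $F_k$ or $G_k$ (or $S$, if $k=0$). Suppose that the run never makes more than $K$ consecutive projection steps. If it reaches a state of value at most*

$$2\cdot12^{m-l}\,d(\mathcal P,\mathcal Q),$$

*then it has previously visited at least $(n-1)(l-k-1)$ different pairs.*

*Proof.* By Lemma 3, the first pair visited is no later than $(A_n^{k+1},F_{k+1})$ in the list (4).

Consider how the run passes from one pair to the next before it visits $(A_n^l,G_l)$. A move (M1) advances at most one place in the list. A passage through points from $(A_n^j,G_j)$ leads to the next pair of the list. A passage through points from $(A_i^j,F_j)$ leads to $(A_n^j,G_j)$, and is possible only if $i\ge n-1$. Thus the only pairs that can be skipped are those of the form $(A_n^j,F_j)$.

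Until the run visits $(A_n^l,G_l)$, its pairs therefore have value at least $9\sigma_l$. By Lemma 3 its points have value at least $\frac72\sigma_l$. By (5),

$$\tfrac72\sigma_l=42\cdot12^{m-l}>2\cdot12^{m-l}d(\mathcal P,\mathcal Q).$$

So the run must visit $(A_n^l,G_l)$ to reach the stated value. Before that it visits every $(A_i^j,F_j)$ with $1\le i\le n-1$ and $k+2\le j\le l$. □

With $k=0$ and $l=m$, a factor of 2 requires $(N_1-4)(N_2-8)/2$ pairs. With $l=\lceil m/2\rceil$, even a factor exponential in $N_2$ requires $\Omega(N_1N_2)$ pairs.

### 3.3. THE INITIAL PAIR

Theorem 3 gives a quadratic bound for a large share of all initial pairs. The proportion formed by a strip and a face $F_k$ or $G_k$ with $k\le m/2$ tends to $1/2$ as $n,m\to\infty$.

Llanas et al. (2003, Section 4.1) recommend the following choice. Let $\mathbf s$ be the vector from the centre of the bounding box of $\mathcal P$ to that of $\mathcal Q$, provided that these centres lie in the polyhedra. Take a vertex $\mathbf q$ of $\mathcal Q$ minimizing $\mathbf q\cdot\mathbf s$, and put $\mathbf p=\pi_{\mathcal P}(\mathbf q)$. Then select a face at $\mathbf p$ visible from $\mathbf q$, and a face at $\mathbf q$ that is visible from $\mathbf p$ if possible.

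COROLLARY 1. *Let $m,K\ge1$ and $L\ge2KZ$. Let the initial pair be either*

1. *the pair given by the above rule, or*
2. *an optimal RV pair for the position in which $\mathcal P$ has been rotated through the angle $\theta=\arcsin(Z/L)$ about the line $y=L$, $z=0$, so as to lower its part $y>L$.*

*Then a run on $\mathcal P$ and $\mathcal Q$ with at most $K$ consecutive projection steps visits at least $(N_1-4)(N_2-8)/2$ pairs before it can reach a value of at most $2d(\mathcal P,\mathcal Q)$. The angle $\theta$ tends to zero as $L\to\infty$.*

*Proof.* By Theorem 3, it suffices to show that the initial pair is $(A_1^0,G_0)$ or $(A_1^0,S)$. Let $\mathbf q_0=[-2,1,13]_0$. Apart from $\mathbf q_0$ and the vertex directly above it, every vertex of $\mathcal Q$ has $y\ge9L$.

In the first case, the centre of the box of $\mathcal P$ lies in $\mathcal P$, on the $z$ axis. The centre of the box of $\mathcal Q$ is $(0,(9m+35/4)L,7\sigma_0+9)$. It lies beyond $\beta_0$, where $h\le\frac72\sigma_0$, so it belongs to $\mathcal Q$. Thus $\mathbf s=(0,s_2,s_3)$ with $s_2>8L$ and $0<s_3<Z$. Since $64L^2>Z^2$, the rule selects $\mathbf q=\mathbf q_0$.

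Lemma 1 gives $\mathbf p=(-1,L,-\epsilon)$, and by (V) the face chosen there is $A_1^0$. The faces at $\mathbf q_0$ are $G_0$, $S$ and a side. The side is invisible from $\mathbf p$, whereas $G_0$ is visible because $g_0(\mathbf p)=14\sigma_0$. So the second face is $G_0$ or $S$.

In the second case, use coordinates attached to the rotated prism. A point of $\mathcal Q$ keeps its $x$ and has height $(y-L)\sin\theta+z\cos\theta$. This equals $13\sigma_0\cos\theta$ at $\mathbf q_0$ and $14\sigma_0\cos\theta$ at the vertex above it. At all other vertices it is at least $8Z$. By Lemma 1, the only nearest points of the polyhedra are $\mathbf q_0$ and a point of the edge $x=-1$ of the prism. The bottom of the prism and the sides of $\mathcal Q$ are still invisible. So an optimal RV pair is one of the two stated. □

Alternating projections are known to converge slowly between almost parallel boundaries, and QLDPA was designed to avoid this. The smallest member of our family shows that it does not always do so.

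COROLLARY 2. *For every $K$ there are two combinatorial cubes and an initial pair for which the first $K$ projection steps of QLDPA lead to no RV pair, whatever the parameter $t\in[0,1]$ and the selection of faces. If the tolerance test stops the algorithm during these steps, its current point is farther than $2d(\mathcal P,\mathcal Q)$ from $\mathcal Q$.*

*Proof.* Take $n=3$, $m=0$ and $L=2KZ$, and start from $(A_1^0,S)$, which is not RV. The first point has $u_0=x_1<x_{n-1}$. Apply part 1 of Lemma 3 and (5). □

## 4. Descent without the visibility test

The gates of Section 2 depend on the visibility test. We now build gates from the distance alone, on the far side of $\mathcal Q$. The construction uses the classical lifting of a Voronoi diagram to a convex polyhedron (Edelsbrunner and Seidel, 1986).

Fix $n,m\ge2$ and consider the grid

$$\Gamma=\{(c,j)\in\mathbb Z^2:|c|\le4,\ -1\le j\le2m-1\}.$$

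For a site $g\in\Gamma$ put $\mathbf w_g=g/(100m)$, so that $|\mathbf w_g|\le1/40$, and define the unit vector

$$\boldsymbol\nu_g=\frac{(2\mathbf w_g,\ 1-|\mathbf w_g|^2)}{1+|\mathbf w_g|^2}.$$

Given real numbers $\rho_g$, let

$$\mathcal Q_\delta=\{\mathbf q:\ z(\mathbf q)\ge1/2,\quad \mathbf q\cdot\boldsymbol\nu_g\le1+\delta\rho_g\ \text{ for all }g\in\Gamma\}.$$

LEMMA 4. *Fix the numbers $\rho_g$ and a bounded convex polyhedron $\mathcal R$. For all small $\delta>0$, the polyhedron $\mathcal Q_\delta$ is bounded and disjoint from $\delta\mathcal R$. It has a face $B_g$ with normal $\boldsymbol\nu_g$ for every $g$, and a face $C$ in the plane $z=1/2$. Moreover:*

1. *Distinct faces $B_g,B_{g'}$ are disjoint unless $\|g-g'\|_\infty=1$. They share an edge if $|g-g'|=1$.*
2. *The face $B_g$ shares an edge with $C$ if $g$ is on the border of $\Gamma$, and is disjoint from $C$ otherwise.*
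3. *For a face $A$ of $\mathcal R$, with $H_A(g)=\max_{\mathbf a\in A}\mathbf a\cdot\boldsymbol\nu_g$,*

$$d(\delta A,B_g)=1+\delta\bigl(\rho_g-H_A(g)\bigr),\qquad d(\delta A,C)=\tfrac12-\delta\max_{\mathbf a\in A}z(\mathbf a).\tag{6}$$

*Proof.* The projective map $\mathbf p=(x,y)/(1+z)$, $\zeta=(1-z)/(1+z)$ sends $\mathcal Q_0$ onto

$$\Bigl\{(\mathbf p,\zeta):\ \max_g\,(2\mathbf w_g\cdot\mathbf p-|\mathbf w_g|^2)\le\zeta\le\tfrac13\Bigr\}.$$

Since $(0,0)$ is an interior site, this set is bounded and lies in $\zeta\ge0$. So $\mathcal Q_0$ is bounded.

The maximum is attained by the $\mathbf w_g$ nearest to $\mathbf p$, so the lower faces lie over the Voronoi cells of a square grid. The maximum is at most $|\mathbf p|^2$. It is therefore below $1/3$ on the cells of interior sites and at midpoints of adjacent sites, while it is unbounded on the cells of border sites. This proves statements 1 and 2 for $\delta=0$.

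Disjoint faces stay disjoint under a small change of the right-hand sides, by compactness. An edge also persists, since its two planes are transversal and all other inequalities are strict at its midpoint.

For $\delta=0$, the points $\boldsymbol\nu_g$ and $(0,0,1/2)$ lie in the relative interiors of $B_g$ and $C$. They are the feet of the perpendiculars from the origin. For small $\delta$, the foot of the perpendicular from any point of $\delta\mathcal R$ to the plane of a face therefore lies in that face. This gives (6). Finally, $\delta\mathcal R$ lies below the plane $z=1/2$. □

THEOREM 4. *For all $n,m\ge2$ there are disjoint convex polyhedra with $2n+3$ and $18m+10$ faces, and an initial pair which is not RV, with the following properties. Every descent from that pair that cannot be prolonged ends at an optimal pair. Every descent from it to an optimal pair has at least $(n-1)(m-1)$ steps.*

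*Proof.* The polyhedra will be $\delta\mathcal R$ and $\mathcal Q_\delta$. We first choose $\mathcal R$ and the numbers $\rho_g$.

*The roof.* Put $\xi_i=-1+2i/n$ and $\mathbf r_i=(\xi_i,0,-\kappa\xi_i^2)$ for $0\le i\le n$, where $0<\kappa\le1/2$. Let $\varphi$ be the piecewise linear function with $\varphi(\xi_i)=\kappa\xi_i^2$, and let

$$\mathcal R=\{(x,y,z):|x|\le1,\ -2\le z\le-\varphi(x)-|y|\}.$$

For each $i\ge1$, two faces contain the ridge edge $[\mathbf r_{i-1},\mathbf r_i]$, and we give them *index* $i$. The faces in the planes $x=-1$ and $x=1$ receive indices 1 and $n$. The only other face is the floor $z=-2$. The indices of intersecting faces differ by at most 1.

All points of $\mathcal R$ have norm at most 3, so $|H_A(g)|\le3$. Since $|\mathbf w_g|\le1/40$, the product $\mathbf a\cdot\boldsymbol\nu_g$ is less than $-1$ on the floor and greater than $-1$ at each $\mathbf r_i$. For a face other than the floor, $H_A(g)$ is therefore attained at a ridge vertex. By (6), no descent moves from such a face to the floor.

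*The corridor.* Define a path in $\Gamma$ as follows. For $k=0,\dots,m-1$ and $s=(-1)^k$, it runs along a row from $(-3s,2k)$ to $(3s,2k)$. If $k<m-1$ it passes to the next row through $(3s,2k+1)$. If $k=m-1$ it ends at $(4s,2k)$, which is its only site on the border.

The step from $g=(s,2k)$ to $g'=(2s,2k)$ is the $k$th *gate*. Removing this step divides the corridor into two parts. The only sites in different parts at $\|\cdot\|_\infty$ distance 1 are $g$ and $g'$.

At a gate, the first coordinates of $\boldsymbol\nu_g$, $\boldsymbol\nu_{g'}$ and $\boldsymbol\nu_{g'}-\boldsymbol\nu_g$ all have sign $s$. Choose $\kappa$ so small that, at every gate, the products of $\mathbf r_i$ with these three vectors increase strictly with $i$ if $s=1$ and decrease strictly if $s=-1$. The *key* of the gate is $\mathbf r_n$ if $s=1$ and $\mathbf r_0$ if $s=-1$.

Put $\rho=7$ off the corridor and $\rho=0$ at its first site. Let $\rho$ drop by 7 along every step that is not a gate. At a gate, choose $\rho_{g'}-\rho_g$ strictly between the two largest of the numbers $\mathbf r_i\cdot(\boldsymbol\nu_{g'}-\boldsymbol\nu_g)$. Now take $\delta$ small enough for Lemma 4, and for every pair containing $C$ to be closer than every other pair.

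By (6), a forward step that is not a gate decreases the distance for every $A$. At a gate, and for $A$ other than the floor, $H_A(g)$ and $H_A(g')$ are attained at the same vertex $\mathbf r_i$. Crossing the gate changes the distance by

$$\delta\bigl(\rho_{g'}-\rho_g-\mathbf r_i\cdot(\boldsymbol\nu_{g'}-\boldsymbol\nu_g)\bigr).$$

This is negative if and only if $A$ contains the key.

*The length of a descent.* Start from $B_{(-3,0)}$ and any face of the roof other than the floor. This pair is not RV, since $\delta\mathcal R$ lies strictly on the inner side of the plane of $B_{(-3,0)}$. Its distance is at most $1+3\delta$. Sites off the corridor give distances of at least $1+4\delta$, so they are never used.

An optimal pair contains $C$. By Lemma 4, a descent reaching it must pass through the last site of the corridor, and so must cross all the gates. Their first crossings occur in order. Between the first crossings of consecutive gates, the index changes from $n$ to 1 or from 1 to $n$. This takes at least $(n-1)(m-1)$ steps in total.

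*No descent gets stuck.* At the first site of a gate, either $A$ contains the key and the gate can be crossed, or an intersecting face contains a ridge vertex nearer to the key and gives a smaller distance. At any other site of the corridor, the descent can move to the next site, or to $C$ from the last one. At $C$ it can move to a face with a higher ridge vertex, unless $A$ contains a highest point of $\mathcal R$. In that case the pair is optimal, because $\mathcal Q_\delta$ lies in $z\ge1/2$. □

## 5. Conclusion

The distance between two convex polyhedra can be computed in linear time, and the criterion of Llanas et al. (2003) certifies it locally. Walking to that certificate through reciprocally visible pairs can nevertheless take a quadratic number of steps. The worst-case bounds proved here, for $N_1,N_2\to\infty$, are collected below.

| Method | Initial pair | Pairs visited, at least |
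|---|---|---|
| QLDPA with its published order | RV | $(1-o(1))N_1N_2$ |
| Any visible walk | RV | $(\frac12-o(1))N_1N_2$ |
| Any run with at most $K$ consecutive projection steps (the example depends on $K$) | Recommended rule, or restart after a small rotation | $(\frac12-o(1))N_1N_2$ |
| Any descent | Not RV | $\Omega(N_1N_2)$ |

These results have the following limits.

- The ramps have proportions exponential in $N_2$, although their coordinates have polynomially many bits. They do not conflict with the good timings reported for polyhedra inscribed in ellipsoids.
- Theorems 1 and 4 use different polyhedra. We claim no quadratic bound for descents that start at an RV pair and may pass through pairs that are not RV.
- The algorithms of Lin and Canny (1991) and Mirtich (1998) make different moves, and the theorems do not apply to them.

We have not determined the best constant for visible walks in Theorem 1, which lies between $1/2$ and 1.
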